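# Clustered Positive Random Features: Minimum Variance Beyond the Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *clustered positive random features* (CPRFs), which give unbiased, strictly positive and bounded estimators of the Gaussian and softmax kernels. The optimal positive random features (OPRFs) of Likhosherstov et al. minimize variance within a one-parameter family. We solve the corresponding minimax problem over all positive random features, in every dimension $d$, up to a factor polynomial in the input norms. The answer has two phases. For weakly aligned inputs, OPRFs are exactly optimal. For strongly aligned inputs, CPRFs are optimal, and they improve on OPRFs and their dense and importance-sampled extensions by a factor exponential in $d$ when squared norms are proportional to $d$. We also determine the least worst-case variance of positive features on a ball. Finally, we show that the new exponent can be approached arbitrarily closely in $O(d)$ time per feature.

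## 1 Introduction & related work

Random features (RFs) write a kernel as the expectation of a product, so that kernel matrices can be applied in linear time [10]. In attention, kernel estimates also appear in a denominator, which makes positivity important. This motivated the positive RFs of FAVOR+ [2]. Scetbon and Cuturi [12] built bounded positive RFs for optimal transport. Likhosherstov et al. [5] found the variance-minimizing member of a one-parameter family of positive exponential RFs [5, Theorem 3.3]. These are the OPRFs underlying FAVOR++.

Later work enlarged this family. Dense-exponential RFs (DERFs, FAVOR#) use matrix parameters [6]. Sernau et al. [13] and Farzam et al. [3] optimize the sampling density for the average variance. Other methods couple several samples [2, 11]. All these positive mechanisms keep the exponential form of a single feature. Recently, Otsuka et al. [9] determined the order of the least worst-case variance of *signed* RFs. Their optimum is trigonometric, so it leaves the following questions open:

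*How small can the variance of an arbitrary positive RF mechanism be? When do exponential features attain this limit?*

We construct CPRFs and bound their range and variance (Theorem 3.1). Our main result is that the better of OPRFs and CPRFs is minimax optimal among all positive mechanisms, up to a polynomial factor (Theorem 3.2). No choice of matrices or sampling density lets exponential features match the gain (Theorem 3.3). For example, at $\mathbf x=\mathbf y$ and $\|\mathbf x\|^2=d$, CPRFs have at least $e^{0.33d}$ times smaller variance than OPRFs for large $d$. We then obtain matching worst-case bounds on balls (Theorem 4.1) and a linear-time, anisotropic variant (Theorem 4.2).

The construction uses two classical tools: Poisson cluster processes [8] and Krivine's proof of Grothendieck's inequality [4]. One of the two inequalities in our lower bound is the Cauchy–Schwarz (nuclear norm) argument used in [9, 13]. The other exploits positivity.

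## 2 Prerequisites

### 2.1 The definition of positive random features

Let $K(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|^2/2)$. A *positive mechanism* consists of a random object $\omega$ and jointly measurable functions $f^{(1)},f^{(2)}\ge0$ such that

$$Z(\mathbf x,\mathbf y)=f^{(1)}(\omega,\mathbf x)f^{(2)}(\omega,\mathbf y)\quad\text{satisfies}\quad \mathbb E Z(\mathbf x,\mathbf y)=K(\mathbf x,\mathbf y)\quad\text{for all }\mathbf x,\mathbf y\in\mathbb R^d .$$

We measure its accuracy by

$$\mathcal L(\mathbf x,\mathbf y)=\log\Big(1+\frac{\operatorname{Var}Z(\mathbf x,\mathbf y)}{K(\mathbf x,\mathbf y)^2}\Big)=\log\frac{\mathbb EZ(\mathbf x,\mathbf y)^2}{K(\mathbf x,\mathbf y)^2}.$$

Multiplying the features by $e^{\|\mathbf x\|^2/2}$ and $e^{\|\mathbf y\|^2/2}$ gives a mechanism for the softmax kernel $e^{\mathbf x^\top\mathbf y}$ with the same $\mathcal L$. An average of $M$ copies of $Z$ has second moment at least $\mathbb EZ^2/M$ under any coupling, because $Z\ge0$. Averaging and coupling therefore lower $\mathcal L$ by at most $\log M$, and we study a single feature.

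For a pair of inputs, put

$$s=\|\mathbf x+\mathbf y\|^2,\qquad t=\|\mathbf x-\mathbf y\|^2,\qquad \beta=\frac{s+t}{4}=\frac{\|\mathbf x\|^2+\|\mathbf y\|^2}{2}.$$

We write $J(u)=-\frac12\log(1-u^2)$, and $\gamma$ for the density of $\mathcal N(\mathbf 0,\mathbf I_d)$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.2 Existing exponential mechanisms

Take a density $q>0$ and an invertible matrix $\mathbf U$. An *exponential mechanism* is

$$Z(\mathbf x,\mathbf y)=K(\mathbf x,\mathbf y)\,\frac{\gamma(\omega-\mathbf U\mathbf x-\mathbf U^{-\top}\mathbf y)}{q(\omega)},\qquad \omega\sim q. \tag{1}$$

This expression factorizes because the terms $\mathbf x^\top\mathbf y$ cancel. After a linear change of $\omega$, it covers the positive exponential features of [2, 5, 12], all DERFs [6], and their importance-sampled versions [3, 13].

The positive exponential family of [5] has $\mathbf U=\mathbf I_d$ and $q=\mathcal N(\mathbf 0,v\mathbf I_d)$, where $v=1-4A$ in that paper's notation. Both features equal

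$$\varphi(\omega,\mathbf x)=\sqrt{\gamma(\omega-2\mathbf x)/q(\omega)},$$

and Gaussian integration gives

$$\mathcal L(\mathbf x,\mathbf y)=d\log\frac{1+\rho}{2\sqrt\rho}+\rho s,\qquad \rho=\frac1{2v-1}. \tag{2}$$

OPRFs use the minimizer $\rho\in(0,1]$, which solves $2\rho(1+\rho)s=d(1-\rho)$ [5, Theorem 3.3]. Substituting $\rho=(1-u)/(1+u)$, the minimum is

$$\Phi_d(s)=\min_{0\le u<1}\Big[dJ(u)+\frac{1-u}{1+u}\,s\Big]. \tag{3}$$

For $v>1$ the features are bounded:

$$\sup_\omega\varphi(\omega,\mathbf x)=v^{d/4}\exp\big(\|\mathbf x\|^2/(v-1)\big). \tag{4}$$

The bound displayed in the proof of [5, Theorem 4.2] omits the normalizing factor $v^{d/4}$ of each feature. Our comparisons include it.

### 2.3 The variance objective

On a data set, OPRFs are tuned using the average of $s$. As shown in [6], this minimizes the average of $\mathcal L$ within their family. Up to a term independent of the mechanism, that average is the *shifted log-variance objective* of [6].

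We optimize this objective over every positive mechanism that may depend on the averages of $s$ and $t$. For numbers $s,t>0$, let $\Pi(s,t)$ be the set of distributions of pairs with $\mathbb E\|\mathbf x+\mathbf y\|^2\le s$ and $\mathbb E\|\mathbf x-\mathbf y\|^2\le t$. Define

$$V_d(s,t)=\inf_{\text{positive mechanisms}}\ \sup_{\pi\in\Pi(s,t)}\mathbb E_\pi\mathcal L(\mathbf x,\mathbf y).$$

Some such supremum is needed, since (1) can be made exact at any one known pair. The theorem of [5] gives $V_d(s,t)\le\Phi_d(s)$.

## 3 Clustered positive random features

This section states the main results. Their proofs are deferred to the Appendix.

### 3.1 The mechanism

Define

$$\Lambda_d(\beta)=\min_{0\le u<1}\big[dJ(u)+(1-u)\beta\big],\qquad \Psi_d(s,t)=\Lambda_d\Big(\frac{s+t}4\Big)+\frac t2. \tag{5}$$

The minimizer is $u_d(\beta)=2\beta/(d+\sqrt{d^2+4\beta^2})$, the solution of $\beta(1-u^2)=du$. The function $\Lambda_d$ is increasing and concave, with $\Lambda_d(0)=0$ and $\Lambda_d'=1-u_d\le1$.

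**Theorem 3.1 (CPRFs).** *For every $d$ there is a mechanism with strictly positive features, independent of the data, such that for all $\omega,\mathbf x,\mathbf y$,*

$$Z(\mathbf x,\mathbf y)\le C(1+\beta)^{12}e^{\Lambda_d(\beta)}. \tag{6}$$

*Consequently, $\mathcal L(\mathbf x,\mathbf y)\le\Psi_d(s,t)+12\log(1+\beta)+C$.*

The idea is as follows. An exponential feature has large variance because of rare, tall peaks. We replace one peak by a sum of many lower peaks. Multiplying two such sums creates cross terms, which would bias the estimator. We therefore draw the peaks as a Poisson cluster around a random parent, arranged so that the cross terms fit underneath the bounded part of the parent's own feature. They can then be subtracted without losing positivity. The result is still one scalar feature for each input.

### 3.2 Minimum variance over all positive mechanisms

**Theorem 3.2 (Minimum variance).** *For all $d\ge1$ and $s,t>0$, with $\beta=(s+t)/4$,*

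$$\min\{\Phi_d(s),\Psi_d(s,t)\}\ \le\ V_d(s,t)\ \le\ \min\{\Phi_d(s),\ \Psi_d(s,t)+12\log(1+\beta)+C\}.$$

**Note:** Comparing (3) and (5) gives $\Psi_d(s,0)=\Lambda_d(s/4)<\Lambda_d(s/2)\le\Phi_d(s)$. Also $\Psi_d(s,s)\ge\Phi_d(s)$, because $1-u/2\ge(1-u)/(1+u)$. Since $\Psi_d$ is continuous and strictly increasing in $t$, the branches cross at a unique $t^*\in(0,s]$.

- For $t\ge t^*$, OPRFs are exactly minimax, with no error term.
- For $t<t^*$, the smaller branch is that of CPRFs. Both branches are homogeneous of degree one in $(d,s,t)$. At fixed $s/d$ and $t/d$, the gain in $\mathcal L$ is thus linear in $d$, while the error term is $O(\log d)$.

The next theorem shows that this gain requires leaving the exponential family.

**Theorem 3.3.** *Let $s,t>0$, and let $\pi\in\Pi(s,t)$ be the law under which $\mathbf x+\mathbf y\sim\mathcal N(\mathbf 0,\frac sd\mathbf I_d)$ and $\mathbf x-\mathbf y\sim\mathcal N(\mathbf 0,\frac td\mathbf I_d)$ are independent. Every exponential mechanism (1), even one tuned to $\pi$, has $\mathbb E_\pi\mathcal L\ge\Phi_d(s)$.*

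## 4 Additional theoretical results

CPRFs are also optimal for the absolute variance on a ball, whatever the ratio of its radius to the dimension.

**Theorem 4.1 (Worst case on a ball).** *For $d\ge2$ and $\beta>0$,*

$$\frac{e^{\Lambda_d(\beta)}}{\sqrt{1+\beta}}\ \le\ \inf_{\text{positive mechanisms}}\ \sup_{\|\mathbf x\|^2,\|\mathbf y\|^2\le\beta}\mathbb EZ(\mathbf x,\mathbf y)^2\ \le\ C(1+\beta)^{12}e^{\Lambda_d(\beta)}.$$

*The same bounds hold with $\sup_\omega Z$ in place of $\mathbb EZ^2$.*

**Note:** The variance differs from $\mathbb EZ^2$ by at most $1$. The corresponding second moment of OPRFs is $e^{\Phi_d(4\beta)}\ge e^{\Lambda_d(2\beta)}$. Trigonometric features have bounded second moment, so $e^{\Lambda_d(\beta)}$ is the price of positivity up to a polynomial factor.

Theorem 3.1 does not bound the cost of evaluating a feature. An arbitrarily small loss in the exponent brings this cost down to $O(d)$, as for OPRFs. We count arithmetic operations, exponentials, table lookups and scalar random samples as unit operations.

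**Theorem 4.2 (Linear-time CPRFs).** *Fix $\epsilon>0$ and $u_{\max}\in[0,1)$. There is $C'=C'(\epsilon,u_{\max})$ such that, for all $d$ and $u_1,\dots,u_d\in[0,u_{\max}]$, some positive mechanism satisfies*

$$Z(\mathbf x,\mathbf y)\le C'e^{\epsilon d}\prod_{l=1}^d\frac{\exp\big((1-u_l)(x_l^2+y_l^2)/2\big)}{\sqrt{1-u_l^2}}\quad\text{for all }\omega,\mathbf x,\mathbf y, \tag{7}$$

*and can be sampled and evaluated in expected time $C'd$. No positive mechanism satisfies (7) with $C'e^{\epsilon d}$ replaced by a number less than $1$.*

**Note:** When $\beta/d$ is bounded, taking every $u_l=u_d(\beta)$ gives $\mathbb E_\pi\mathcal L\le\Psi_d(s,t)+\epsilon d+\log C'$ on $\Pi(s,t)$. By (4), coordinatewise OPRFs with the same growth in $\mathbf x,\mathbf y$ have leading constant $\prod_l\sqrt{(3-u_l)/(1-u_l)}$. This exceeds $\prod_l(1-u_l^2)^{-1/2}$ by a factor of at least $3^{d/2}$.

## 5 Comparing the exponents

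The table evaluates (3) and (5) for inputs of equal norm. The smaller exponent is in bold.

| Squared norm | Cosine of angle | OPRF, $\Phi_d/d$ | CPRF, $\Psi_d/d$ |
|---|---|---|---|
| $d/4$ | 1 | 0.470 | **0.220** |
| $d/4$ | 0.5 | 0.394 | **0.345** |
| $d/4$ | 0 | **0.301** | 0.470 |
| $d$ | 1 | 0.953 | **0.623** |
| $d$ | 0.9 | 0.933 | **0.723** |
| $d$ | 0 | **0.690** | 1.623 |

## 6 Limitations of this work

Our constants, including the lookup tables behind Theorem 4.2, are very large. We report no experiments and claim no practical gain at dimensions such as $d=64$. The linear-time features may vanish, unlike those of Theorem 3.1. Theorem 3.2 concerns mechanisms tuned by the two statistics $s$ and $t$. On anisotropic data, full covariance information can help, and we do not solve that minimax problem.

## 7 Conclusion

We extended the minimum variance theorem for OPRFs from one parametric family to all positive random features. OPRFs remain optimal for weakly aligned inputs. For strongly aligned inputs, clustered features attain a strictly smaller exponent, which no positive mechanism can improve.

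## 8 Appendix

### 8.1 Two lemmas on bounded positive factorizations

For a kernel $H$ on $X\times Y$, write $H\in\mathcal P(B)$ if $H(\mathbf x,\mathbf y)=B\,\mathbb E[f(\mathbf x)g(\mathbf y)]$ for jointly measurable random functions $f,g$ with values in $[0,1]$. These classes increase with $B$ and obey the following rules.

- If $H_1\in\mathcal P(B_1)$ and $H_2\in\mathcal P(B_2)$, then $H_1+H_2\in\mathcal P(B_1+B_2)$: choose a representation with probability proportional to $B_i$.
- Likewise $H_1H_2\in\mathcal P(B_1B_2)$: multiply independent representations.
- $\mathcal P(B)$ is preserved by extension by zero to a larger product set, and by averaging a measurable family of representations.

Write $\|\Delta\|_*\le\epsilon$ if $\Delta(\mathbf x,\mathbf y)=\langle a_{\mathbf x},b_{\mathbf y}\rangle$ for measurable maps into a separable Hilbert space with $\sup\|a_{\mathbf x}\|\sup\|b_{\mathbf y}\|\le\epsilon$. Direct sums and tensor products show that these bounds add under sums and multiply under pointwise products.

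We use Krivine's construction [4] in the following form. Let $c=\log(1+\sqrt2)$. There are continuous maps $S,S'$ from the unit sphere of a separable real Hilbert space to the unit sphere of another, with $\langle Sa,S'b\rangle=\sin(c\langle a,b\rangle)$. The signs of a standard Gaussian linear functional at $Sa$ and $S'b$ then have expected product $(2c/\pi)\langle a,b\rangle$. Note that $2c/\pi>1/2$.

**Lemma 8.1.** *If $\|\Delta\|_*\le1/2$, then $1+\Delta\in\mathcal P(4)$. If $\|\Delta\|_*\le1/3$, then $(1-\Delta)^{-1}\in\mathcal P(4)$.*

*Proof.* Represent $2\Delta$ by vectors of norm at most one, and pad them to unit length in two new orthogonal directions. After scaling, Krivine's construction gives $\Delta=\mathbb E[\xi(\mathbf x)\xi'(\mathbf y)]$ with $|\xi|,|\xi'|\le1$. With an independent uniform sign $\varsigma$,

$$1+\Delta=\mathbb E\big[(1+\varsigma\xi(\mathbf x))(1+\varsigma\xi'(\mathbf y))\big]. \tag{8}$$

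Both factors lie in $[0,2]$. For the second claim, apply the first to $\sum_{n\ge1}\Delta^n$. ∎

**Lemma 8.2 (Poisson sums).** *Let $\nu$ be a finite measure on a standard Borel space. Let $a_{\mathbf x},b_{\mathbf y}$ be jointly measurable $[0,1]$-valued functions with $\int a_{\mathbf x}\,d\nu\le p$ and $\int b_{\mathbf y}\,d\nu\le p'$, where $p,p'>0$. For $0<\delta\le1$,*

$$\frac{\int a_{\mathbf x}b_{\mathbf y}\,d\nu}{\sqrt{pp'}}+2\delta\ \in\ \mathcal P\big(C\delta^{-1}\log^3(e/\delta)\big).$$

*Proof.* By symmetry assume $p\le p'$. Let $\lambda=C_0\log(e/\delta)$ for a large absolute constant $C_0$, and put

$$N=\max\Big\{\frac\delta{\sqrt{pp'}},\frac{\delta^2}{\lambda^2p}\Big\},\qquad \sigma=\max\{1,\sqrt{Np'}\}.$$

These definitions give

$$Np\le1,\qquad \delta\sqrt{p'/p}=\min\{Np',\lambda\sqrt{Np'}\},\qquad \frac{\sigma}{N\sqrt{pp'}}\le\frac\lambda\delta. \tag{9}$$

Draw a Poisson process of intensity $N\nu$. Let $F_0(\mathbf x)$ and $G_0(\mathbf y)$ be the sums of $a_{\mathbf x}$ and $b_{\mathbf y}$ over its points, minus their means. Set $F=F_0+Np$ and $G=G_0+\delta\sqrt{p'/p}$. The Poisson covariance formula yields

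$$\frac{\mathbb E[FG]}{N\sqrt{pp'}}=\frac{\int a_{\mathbf x}b_{\mathbf y}\,d\nu}{\sqrt{pp'}}+\delta. \tag{10}$$

Clip $F$ to $[0,2\lambda]$ and $G$ to $[0,2\lambda\sigma]$, obtaining $\bar F$ and $\bar G$. We always have $F\ge0$. By (9), the shift in $G$ is at most $\lambda\sigma$. Either it equals $Np'$, in which case $G\ge0$, or $\sqrt{Np'}>\lambda\ge1$ and it equals $\lambda\sigma$. Hence

$$|F-\bar F|\le(|F_0|-\lambda)_+,\qquad |G-\bar G|\le\sigma(|G_0|/\sigma-\lambda)_+ .$$

Since $e^z-1-z\le z^2$ for $|z|\le1$, the Poisson exponential formula gives $\mathbb Ee^{\pm F_0}\le e$ and $\mathbb Ee^{\pm G_0/\sigma}\le e$. Using $z_+^2\le2e^z$, the two clipping errors have $L^2$ norms at most $Ce^{-\lambda/2}$ and $C\sigma e^{-\lambda/2}$. Also $\|G\|_{L^2}\le2\lambda\sigma$.

Write $FG-\bar F\bar G=(F-\bar F)G+\bar F(G-\bar G)$. By (9), the kernel (10) is a member of $\mathcal P(4\lambda^3/\delta)$ plus a kernel $\Delta$ with

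$$\|\Delta\|_*\le C\lambda^2e^{-\lambda/2}/\delta\le\delta/2,$$

provided $C_0$ is large enough. Finally, $\delta+\Delta\in\mathcal P(4\delta)$ by Lemma 8.1. ∎

Both constructions are jointly measurable in any parameter on which their inputs depend measurably. Indeed, Krivine's maps are fixed, and a finite Poisson process can be generated measurably from its intensity and a uniform random variable. We may therefore apply the lemmas conditionally and then average.

### 8.2 The cluster distribution

Fix $\beta>0$, and let $X=\{\mathbf x:\|\mathbf x\|^2\le\beta\}$ and $u=u_d(\beta)$. Take $q$ and $\varphi$ from Section 2.2 with $v=(1+u)/(1-u)$. Define

$$m(\mathbf x)=(1-u^2)^{d/4}e^{-(1-u)\|\mathbf x\|^2/2},\qquad \psi(\omega,\mathbf x)=m(\mathbf x)\varphi(\omega,\mathbf x).$$

On $X$ we have $e^{-\Lambda_d(\beta)}\le m^2\le1$. Let $p_{\mathbf x}$ be the density of $\mathcal N((1+u)\mathbf x,(1+u)\mathbf I_d)$. Completing the square gives $\sqrt{q(\omega)\gamma(\omega-2\mathbf x)}=m(\mathbf x)p_{\mathbf x}(\omega)$. Thus

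$$\psi q=m^2p_{\mathbf x},\qquad \psi^2q=m^2\gamma(\cdot-2\mathbf x),\qquad \psi=\gamma(\cdot-2\mathbf x)/p_{\mathbf x}. \tag{11}$$

Put $\tau=(1+u)/2$, and let $\kappa(\cdot\mid\omega')$ be the density of $\mathcal N(\tau\omega',\tau(2-\tau)\mathbf I_d)$. The cluster measure of a parent $\omega$ is the finite measure

$$\nu_\omega(d\omega')=\frac{q(\omega')\kappa(\omega\mid\omega')}{q(\omega)}\,d\omega'.$$

It does not depend on $\mathbf x$.

Let $\mathbb E_{\mathbf x}$ refer to the law in which $\omega'\sim\mathcal N(2\mathbf x,\mathbf I_d)$ and $\omega\sim\kappa(\cdot\mid\omega')$. Under this law $\omega$ has density $p_{\mathbf x}$. By (11) and Bayes' rule, every function $F(\omega',\omega)\ge0$ satisfies

$$\int\psi(\omega',\mathbf x)^2F\,\nu_\omega(d\omega')=\psi(\omega,\mathbf x)\,\mathbb E_{\mathbf x}[F\mid\omega]. \tag{12}$$

Taking $F=1$ shows that the squared features of a cluster integrate to the feature of its parent. The next lemma controls the parents for which this value is large.

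**Lemma 8.3.** *There are functions $T_{\mathbf x}(\omega',\omega)>0$, jointly continuous in all arguments, such that for all $\mathbf x\in X$ and all values of the conditioning variables,*

$$\mathbb E_{\mathbf x}[T_{\mathbf x}\mid\omega']=1,\qquad \psi(\omega,\mathbf x)\,\mathbb E_{\mathbf x}[T_{\mathbf x}^{-10}\mid\omega]\le1.$$

*Proof.* Put $\mathbf g=\omega'-2\mathbf x$ and $\mathbf h=(\omega-(1+u)\mathbf x)/\sqrt{1+u}$. These are standard Gaussian vectors with cross-covariance $r\mathbf I_d$, where $r^2=(1+u)/4\le1/2$. Set $\sigma^2=1-r^2$ and $\boldsymbol\ell=(1-u)\sqrt{1+u}\,\mathbf x$. Since $\beta=du/(1-u^2)$, we have $\|\boldsymbol\ell\|^2\le du(1-u)$. By (11),

$$\log\psi(\omega,\mathbf x)=\frac d2\log(1+u)-\frac u2\|\mathbf h\|^2+\boldsymbol\ell^\top\mathbf h-\frac{\|\boldsymbol\ell\|^2}{2(1+u)}. \tag{13}$$

We use the following Gaussian integral, valid for $\alpha\ge0$ and also with $\mathbf g,\mathbf h$ exchanged:

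$$\log\mathbb E\big[e^{-\alpha\|\mathbf h\|^2/2+\mathbf c^\top\mathbf h}\mid\mathbf g\big]=-\frac d2\log(1+\alpha\sigma^2)+\frac{-\alpha r^2\|\mathbf g\|^2+2r\,\mathbf c^\top\mathbf g+\sigma^2\|\mathbf c\|^2}{2(1+\alpha\sigma^2)}. \tag{14}$$

Let $\theta=1/10$ and $w=\theta+r^2$. By the intermediate value theorem, choose $z\ge0$ such that

$$u=\frac z{\sigma^2}\Big(1-\frac{r^4}{1+wz}\Big). \tag{15}$$

Put $D_1=1+\theta z$, $D_2=1+wz$, $a=z/\sigma^2$ and $\mathbf b=\boldsymbol\ell/(1-r^2/D_2)$. Define

$$Q(\mathbf h)=-\frac a2\|\mathbf h\|^2+\mathbf b^\top\mathbf h,\qquad T_{\mathbf x}=\frac{e^{\theta Q(\mathbf h)}}{\mathbb E[e^{\theta Q(\mathbf h)}\mid\mathbf g]}.$$

The first claim is immediate. By (14),

$$\log T_{\mathbf x}^{-10}=-Q(\mathbf h)-5d\log D_1+\frac{-ar^2\|\mathbf g\|^2+2r\,\mathbf b^\top\mathbf g+\theta\sigma^2\|\mathbf b\|^2}{2D_1}.$$

Now integrate over $\mathbf g$ using (14) with $\alpha=ar^2/D_1$ and $\mathbf c=r\mathbf b/D_1$. Here $1+\alpha\sigma^2=D_2/D_1$ and $\theta D_2+r^2=wD_1$. We obtain

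$$\log\mathbb E[T_{\mathbf x}^{-10}\mid\mathbf h]=\frac u2\|\mathbf h\|^2-\boldsymbol\ell^\top\mathbf h-\frac d2\log(D_2D_1^9)+\frac{\sigma^2wD_2\|\boldsymbol\ell\|^2}{2(D_2-r^2)^2}.$$

Equation (15) implies

$$u+\frac{\sigma^2}w=\frac{(D_2-1)(D_2-r^4)+\sigma^4D_2}{\sigma^2wD_2}=\frac{(D_2-r^2)^2}{\sigma^2wD_2}.$$

Adding (13) therefore gives

$$2\log\big(\psi\,\mathbb E[T_{\mathbf x}^{-10}\mid\mathbf h]\big)=-d\log\frac{D_2D_1^9}{1+u}+\|\boldsymbol\ell\|^2\Big(\frac1{u+\sigma^2/w}-\frac1{1+u}\Big). \tag{16}$$

It remains to show that (16) is nonpositive. From (15) and $r^4/\sigma^2\le1/2$,

$$u=(1+r^2)z+\frac{r^4wz^2}{\sigma^2D_2}\le(1+r^2)z+\frac{wz^2}2.$$

Hence

$$D_2D_1^9\ge(1+wz)(1+0.9z)=1+(1+r^2)z+0.9wz^2\ge1+u+0.4wz^2.$$

If $u\le0.8$, then $\sigma^2\ge0.55\ge w$, so both terms of (16) are nonpositive.

If $u>0.8$, then $0.55\le w\le0.6$, $\sigma^2/w\ge5/6$ and $z\ge\sigma^2u\ge0.4$. The first term is at most $-d\log1.0176\le-0.017d$. The second is at most $0.16d\cdot\frac{1/6}{1.6\cdot1.8}<0.01d$. ∎

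### 8.3 Proof of Theorem 3.1

In Steps 1–3 we keep the notation of Section 8.2 and show that, on $X\times X$,

$$H(\mathbf x,\mathbf y):=m(\mathbf x)m(\mathbf y)K(\mathbf x,\mathbf y)\in\mathcal P\big(C(1+\beta)^9\big). \tag{17}$$

For functions $F,G$ of $(\omega,\mathbf x)$, write $[F,G]$ for the kernel $\mathbb E_{\omega\sim q}[F(\omega,\mathbf x)G(\omega,\mathbf y)]$. Thus $H=[\psi,\psi]$.

**Step 1: trimming the clusters.** Let $I_{\mathbf x}=\mathbf 1\{T_{\mathbf x}\le36\}$ and $C_1=36^{10}$. Since $I_{\mathbf x}\le\min\{1,C_1T_{\mathbf x}^{-10}\}$, equation (12) and Lemma 8.3 give

$$\int\psi(\omega',\mathbf x)^2I_{\mathbf x}\,\nu_\omega(d\omega')\le C_1\min\{\psi(\omega,\mathbf x),1\}. \tag{18}$$

Fix $\omega'$. By Markov's inequality, $1-I_{\mathbf x}$ has norm at most $1/6$ in $L^2(\kappa(\cdot\mid\omega'))$. The identity $1-I_{\mathbf x}I_{\mathbf y}=(1-I_{\mathbf x})+I_{\mathbf x}(1-I_{\mathbf y})$ then shows

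$$\Big\|1-\int I_{\mathbf x}I_{\mathbf y}\,\kappa(\omega\mid\omega')\,d\omega\Big\|_*\le\frac13.$$

Lemma 8.1 provides an independent random variable $\eta$ and $[0,1]$-valued functions $\xi_{\mathbf x}(\omega',\eta)$ and $\xi'_{\mathbf y}(\omega',\eta)$ such that, for every $\omega'$,

$$4\,\mathbb E_\eta[\xi_{\mathbf x}\xi'_{\mathbf y}]\int I_{\mathbf x}I_{\mathbf y}\,\kappa(\omega\mid\omega')\,d\omega=1. \tag{19}$$

**Step 2: replacing peaks by clusters.** Let $L\ge1$ be an integer, to be chosen in Step 3. Cut $\psi$ into layers

$$\chi_k=2^{-k}\big(\min\{\psi,2^{k+1}\}-\min\{\psi,2^k\}\big),\qquad 0\le\chi_k\le\min\{1,4^{-k}\psi^2\}.$$

Let $\psi^\flat$ be $\psi$ clipped to $[2^{-L},1]$. Let $\mathcal I$ consist of the $3L^2$ integer pairs with $-L\le k,l<L$ and $\max\{k,l\}\ge0$. We claim that

$$\widetilde H:=[\psi^\flat,\psi^\flat]+\sum_{(k,l)\in\mathcal I}2^{k+l}[\chi_k,\chi_l]\in\mathcal P(CL^9). \tag{20}$$

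Put $a^k_{\mathbf x}=\chi_k(\omega',\mathbf x)I_{\mathbf x}\xi_{\mathbf x}$ and $b^l_{\mathbf y}=\chi_l(\omega',\mathbf y)I_{\mathbf y}\xi'_{\mathbf y}$. Let $\bar\nu_\omega$ be the product of $\nu_\omega$ and the law of $\eta$. Write each $[\chi_k,\chi_l]$ as an integral over $\omega'$, insert (19), and exchange the integrals. This gives $\widetilde H=\mathbb E_{\omega\sim q}H_\omega$, where

$$H_\omega(\mathbf x,\mathbf y)=\psi^\flat(\omega,\mathbf x)\psi^\flat(\omega,\mathbf y)+\sum_{(k,l)\in\mathcal I}4\cdot2^{k+l}\int a^k_{\mathbf x}b^l_{\mathbf y}\,d\bar\nu_\omega .$$

Fix $\omega$, and partition $X$ into the sets $X_i=\{\mathbf x:2^{-i-1}<\psi^\flat(\omega,\mathbf x)\le2^{-i}\}$, $0\le i\le L$. On $X_i\times X_j$, inequality (18) lets us apply Lemma 8.2 with

$$p=C_14^{-k}2^{-i},\qquad p'=C_14^{-l}2^{-j},\qquad \delta=\frac{2^{-(i+j)/2}}{96C_1L^2}.$$

Multiply its conclusion by $4C_12^{-(i+j)/2}$. Since $\log(e/\delta)\le CL$, we get

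$$4\cdot2^{k+l}\int a^k_{\mathbf x}b^l_{\mathbf y}\,d\bar\nu_\omega+\frac{2^{-i-j}}{12L^2}\in\mathcal P(CL^5).$$

The added constants sum over $\mathcal I$ to $2^{-i-j-2}$. The part of $H_\omega$ that remains on this block is

$$\psi^\flat(\omega,\mathbf x)\psi^\flat(\omega,\mathbf y)-2^{-i-j-2}=\big(\psi^\flat(\omega,\mathbf x)-2^{-i-1}\big)\psi^\flat(\omega,\mathbf y)+2^{-i-1}\big(\psi^\flat(\omega,\mathbf y)-2^{-j-1}\big),$$

which lies in $\mathcal P(2)$. Thus $H_\omega\in\mathcal P(CL^7)$ on each of the $(L+1)^2$ blocks. Summing over blocks and averaging over $\omega$ proves (20).

**Step 3: removing the bias.** Let $\psi_L=\min\{\psi,2^L\}-\min\{\psi,2^{-L}\}$. The layers telescope, so

$$\widetilde H=[\psi_L,\psi_L]+[\psi^\flat,\psi^\flat]-[\psi^\flat-2^{-L},\psi^\flat-2^{-L}].$$

We have $0\le\psi-\psi_L\le2^{-L}(1+\psi^2)$ and $\mathbb E_q\psi^2=m^2\le1$. By (2) at $\mathbf y=\mathbf x$, and since $du\le\beta$,

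$$\mathbb E_q\psi^4=m^4\Big(\frac v{\sqrt{2v-1}}\Big)^de^{4\|\mathbf x\|^2/(2v-1)}\le(1+u)^{2d}e^{4\beta}\le e^{6\beta}.$$

Use $[F,F]-[G,G]=[F-G,F]+[G,F-G]$ twice, with the Hilbert space $L^2(q)$. It follows that $\|H-\widetilde H\|_*\le C2^{-L}e^{3\beta}$.

The exponential series gives $\|e^{-\mathbf x^\top\mathbf y}\|_*\le e^\beta$. Hence $\|1/H\|_*\le e^{2\beta+\Lambda_d(\beta)}\le e^{3\beta}$. Choose $L=\lceil C(1+\beta)\rceil$ large enough that $\Delta=(H-\widetilde H)/H$ satisfies $\|\Delta\|_*\le1/3$. Since $H=\widetilde H\cdot(1-\Delta)^{-1}$, Lemma 8.1 and (20) prove (17). Dividing by $m(\mathbf x)m(\mathbf y)$,

$$K\in\mathcal P\big(C(1+\beta)^9e^{\Lambda_d(\beta)}\big)\quad\text{on }X\times X. \tag{21}$$

**Step 4: all inputs.** For integers $i,j\ge1$, consider the cell $i-1\le\|\mathbf x\|^2<i$, $j-1\le\|\mathbf y\|^2<j$. With $\lambda=(j/i)^{1/4}$, both $\lambda\mathbf x$ and $\mathbf y/\lambda$ have squared norm at most $\sqrt{ij}\le(i+j)/2$. Moreover,

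$$K(\mathbf x,\mathbf y)=K(\lambda\mathbf x,\mathbf y/\lambda)\,e^{(\|\lambda\mathbf x\|^2-\|\mathbf x\|^2)/2}\,e^{(\|\mathbf y/\lambda\|^2-\|\mathbf y\|^2)/2}.$$

On the cell, the suprema of the last two factors have product at most $e^{\sqrt{ij}-(i+j)/2+1}\le e$. By (21), the restriction of $K$ to the cell lies in $\mathcal P\big(C(i+j)^9e^{\Lambda_d((i+j)/2)}\big)$.

Choose a cell with probability proportional to $(i+j)^{-3}$, which is summable over $i,j\ge1$. Use its features, extended by zero, and divide the estimator by that probability. This is unbiased on $\mathbb R^d\times\mathbb R^d$.

From now on, $\beta$ again means $(\|\mathbf x\|^2+\|\mathbf y\|^2)/2$. In the cell containing $(\mathbf x,\mathbf y)$ we have $(i+j)/2\le\beta+1$. Hence $Z\le CB(\beta)$, where $B(\beta)=(1+\beta)^{12}e^{\Lambda_d(\beta)}$.

**Step 5: strict positivity.** For small $\epsilon>0$, put $\lambda=(1-2\epsilon^2)^{-1/2}$. Replace each of the two features by

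$$\tilde f(\omega,\mathbf x)=\lambda^{d/2}\,\mathbb E_{\mathbf n\sim\gamma}f\big(\omega,\lambda(\mathbf x+\epsilon\mathbf n)\big).$$

This preserves unbiasedness. Indeed, $1+2\lambda^2\epsilon^2=\lambda^2$, so for independent $\mathbf n,\mathbf n'$,

$$\lambda^d\,\mathbb EK\big(\lambda(\mathbf x+\epsilon\mathbf n),\lambda(\mathbf y+\epsilon\mathbf n')\big)=K(\mathbf x,\mathbf y).$$

The value of $\beta$ at the perturbed pair is at most $c\beta+W$, where

$$c=\lambda^2(1+1/d),\qquad W=\lambda^2(1+d)\epsilon^2(\|\mathbf n\|^2+\|\mathbf n'\|^2)/2.$$

We have $(\log B)'\le13$. Also $\beta(\log B)'\le12+d/2$, since $\beta(1-u_d)=du_d/(1+u_d)$. Thus the new estimator is at most

$$CB(\beta)\cdot\lambda^dc^{12+d/2}\,\mathbb Ee^{13W}.$$

As $\epsilon\to0$, the factor after $CB(\beta)$ tends to $(1+1/d)^{12+d/2}\le2^{12}\sqrt e$. A sufficiently small $\epsilon=\epsilon(d)$ therefore gives (6).

The new features are strictly positive everywhere unless one of the old features vanishes almost everywhere. On that event the new estimator is identically zero. Condition on the complementary event and multiply the estimator by its probability. This preserves unbiasedness and (6).

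Finally, $\mathbb EZ^2\le K\sup_\omega Z$ and $K=e^{-t/2}$ give the bound on $\mathcal L$. ∎

### 8.4 Proof of Theorem 3.2

OPRFs give $V_d\le\Phi_d$ by (2). The other upper bound follows from Theorem 3.1 and Jensen's inequality, because $\Lambda_d$ and $\log(1+\cdot)$ are increasing and concave. The lower bound needs two lemmas.

**Lemma 8.4.** *For any positive mechanism, probability measure $\mu$ and bounded measurable function $w\ge0$,*

$$\Big(\int w\,d\mu\Big)^3\le\int\mathbb E[Z(\mathbf x,\mathbf x)^2]\,w^3\,d\mu\ \iint K\,d\mu\,d\mu. \tag{22}$$

*In particular, if $u_l\in[0,1)$ and $\mathbb EZ(\mathbf x,\mathbf x)^2\le B\exp(\sum_l(1-u_l)x_l^2)$ for all $\mathbf x$, then $\log B\ge\sum_lJ(u_l)$.*

*Proof.* For fixed $\omega$, call the two features $f$ and $g$. They are nonnegative, so Hölder's inequality gives

$$\int fgw\,d\mu\le\Big(\int f^2g^2w^3\,d\mu\Big)^{1/3}\Big(\int f\,d\mu\int g\,d\mu\Big)^{1/3}.$$

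Take expectations and apply Hölder's inequality again. Unbiasedness and $K(\mathbf x,\mathbf x)=1$ yield (22).

Now take $w=\exp(-\frac12\sum_l(1-u_l)x_l^2)$ and $\mu=\mathcal N(\mathbf 0,\operatorname{diag}(u_l/(1-u_l)))$. Then (22) gives $(\int w\,d\mu)^2\le B\iint K\,d\mu\,d\mu$. Evaluating both sides,

$$\prod_l\frac1{1+u_l}\le B\prod_l\sqrt{\frac{1-u_l}{1+u_l}},$$

which is the second claim. ∎

The second lemma is a Gaussian-weighted form of the argument in [9, 13].

**Lemma 8.5.** *Suppose that $\mathcal L(\mathbf x,\mathbf y)\le c+a\|\mathbf x+\mathbf y\|^2+b\|\mathbf x-\mathbf y\|^2$ for all $\mathbf x,\mathbf y$, where $a>0$, $b\ge0$ and $a+b<1$. Then $c\ge dJ(u)$ for $u=(1-a-b)/(1+a-b)$.*

*Proof.* Let $w(\mathbf x)=e^{-2\lambda\|\mathbf x\|^2}$ with $\lambda=2a(1-b)/(1-a-b)>a$. By the Jensen and Cauchy–Schwarz inequalities,

$$\Big(\int w\,d\mathbf x\Big)^2\le\mathbb E\Big(\int fgw\,d\mathbf x\Big)^2\le\iint\mathbb E[Z(\mathbf x,\mathbf y)^2]\,w(\mathbf x)w(\mathbf y)\,d\mathbf x\,d\mathbf y.$$

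The left side is $(\pi/(2\lambda))^d$. Integrating in the variables $\mathbf x\pm\mathbf y$ bounds the right side by $e^c(\pi/2)^d\big((\lambda-a)(\lambda+1-b)\big)^{-d/2}$. Therefore

$$e^{2c/d}\ge\frac{(\lambda-a)(\lambda+1-b)}{\lambda^2}=\frac{(1+a-b)^2}{4a(1-b)}=\frac1{1-u^2}.\qquad∎$$

We now prove the lower bound. Fix a positive mechanism. For $s',t'\ge0$, let $h(s',t')$ be the supremum of $\mathbb E_\pi\mathcal L$ over finitely supported $\pi\in\Pi(s',t')$. This function is nonnegative and nondecreasing. Mixing distributions shows that it is concave.

We may assume $h(s,t)<\infty$. Since $(s,t)$ is an interior point, concavity and nonnegativity make $h$ finite everywhere. It has a supergradient $(a,b)$ at $(s,t)$, with $a,b\ge0$. Applying the supergradient inequality to point masses gives

$$\mathcal L(\mathbf x,\mathbf y)\le c+a\|\mathbf x+\mathbf y\|^2+b\|\mathbf x-\mathbf y\|^2,\qquad c=h(s,t)-as-bt.$$

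Here $c\ge\mathcal L(\mathbf 0,\mathbf 0)\ge0$. Also $a>0$, since otherwise Lemma 8.4 would give $c\ge dJ(u)$ for every $u<1$. With $\beta=(s+t)/4$ and $k=1+a-b$,

$$h(s,t)=c+4a\beta+(1-k)t. \tag{23}$$

*Case $k\le1/2$.* If $4a<1$, Lemma 8.4 gives $c\ge dJ(1-4a)$, so $c+4a\beta\ge\Lambda_d(\beta)$. If $4a\ge1$, the same conclusion follows from $\Lambda_d(\beta)\le\beta$. By (23), $h(s,t)\ge\Psi_d(s,t)$.

*Case $k>2$.* Here $a>1$, so $h(s,t)\ge s\ge\Phi_d(s)$.

*Case $1/2<k\le2$.* If $a+b<1$, take $u$ from Lemma 8.5. Otherwise take $u=0$. In both situations,

$$c\ge dJ(u),\qquad 2a\ge k(1-u),\qquad k\le\frac2{1+u}.$$

Thus (23) gives $h(s,t)\ge dJ(u)+2k(1-u)\beta+(1-k)t$. For this fixed $u$, the right side is affine in $k\in[\frac12,\frac2{1+u}]$. Its endpoint values are

$$dJ(u)+(1-u)\beta+\frac t2\ge\Psi_d(s,t)\qquad\text{and}\qquad dJ(u)+\frac{1-u}{1+u}\,s\ge\Phi_d(s).$$

In every case $h(s,t)\ge\min\{\Phi_d(s),\Psi_d(s,t)\}$. ∎

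### 8.5 Proof of Theorem 3.3

After a reduction, this is the familiar calculation showing that the Augustin mean of a Gaussian channel with Gaussian input is Gaussian (cf. [7]).

For (1), $\mathcal L=\log\int\gamma(\omega-\mathbf z)^2/q(\omega)\,d\omega$, where $\mathbf z=\mathbf U\mathbf x+\mathbf U^{-\top}\mathbf y$. Under $\pi$, the vector $\mathbf z$ is centered Gaussian. Keeping only the contribution of $\mathbf x+\mathbf y$ gives

$$\operatorname{Cov}\mathbf z\succeq\frac s{4d}\big(\mathbf U\mathbf U^\top+(\mathbf U\mathbf U^\top)^{-1}+2\mathbf I_d\big)\succeq\frac sd\mathbf I_d.$$

So $\mathbf z$ is distributed as a $\mathcal N(\mathbf 0,\frac sd\mathbf I_d)$ vector plus an independent vector. Conditioning on the latter only translates $q$. It therefore suffices to treat $\mathbf z\sim\mathcal N(\mathbf 0,\frac sd\mathbf I_d)$ and arbitrary $q$.

Let $\rho$ be the OPRF parameter for $s$, and let $q_*=\mathcal N(\mathbf 0,\frac{1+\rho}{2\rho}\mathbf I_d)$. Normalizing $\gamma(\cdot-\mathbf z)^2/q_*$ gives the density $r_{\mathbf z}=\mathcal N((1+\rho)\mathbf z,\frac{1+\rho}2\mathbf I_d)$. By (2) and Jensen's inequality,

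$$\mathcal L\ge d\log\frac{1+\rho}{2\sqrt\rho}+\rho\|\mathbf z\|^2+\int r_{\mathbf z}\log\frac{q_*}q.$$

The equation $2\rho(1+\rho)s=d(1-\rho)$ says exactly that $\mathbb E_{\mathbf z}r_{\mathbf z}=q_*$. Averaging gives $\mathbb E\mathcal L\ge\Phi_d(s)+\mathrm{KL}(q_*\|q)\ge\Phi_d(s)$. ∎

### 8.6 Proof of Theorem 4.1

Since $\mathbb EZ^2\le\sup_\omega Z$, both upper bounds follow from (6), and it suffices to bound the second moment from below.

Apply (22) with $w=1$ and $\mu$ uniform on the sphere of radius $\sqrt\beta$. The worst-case second moment is then at least $e^\beta/F(\beta)$, where $F(\beta)=\mathbb Ee^{\beta\zeta}$ and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^d$.

We use a standard Bessel-ratio estimate (cf. [1]), which has a short proof. As a radial function on $\mathbb R^d$, $F$ equals its own Laplacian, so $F''+(d-1)F'/\beta=F$. Put $A=F'/F\ge0$. Convexity of $\log F$ gives

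$$0\le A'=1-A^2-(d-1)A/\beta,$$

and hence $A\le u_{d-1}$. Integrating yields $\beta-\log F(\beta)\ge\Lambda_{d-1}(\beta)$.

Finally, for $u=u_{d-1}(\beta)$ we have $(1-u^2)^{-1}=1+u\beta/(d-1)\le1+\beta$. Using this $u$ in (5) gives $\Lambda_d(\beta)\le\Lambda_{d-1}(\beta)+\frac12\log(1+\beta)$. ∎

### 8.7 Proof of Theorem 4.2

The last assertion follows from Lemma 8.4 and $\mathbb EZ(\mathbf x,\mathbf x)^2\le\sup_\omega Z(\mathbf x,\mathbf x)$.

For the construction, choose a finite set $\mathcal U\subset[0,u_{\max}]$ containing $u_{\max}$ such that rounding up to $\mathcal U$ increases $J$ by at most $\epsilon/3$. Choose $\delta\in(0,1-u_{\max})$ with $J(u+\delta)\le J(u)+\epsilon/3$ for all $u\in\mathcal U$. We first build constant-time features for

$$H_u(\mathbf x,\mathbf y)=K(\mathbf x,\mathbf y)e^{-(1-u)\beta},\qquad u\in\mathcal U,$$

in a fixed dimension $n$, chosen below. By (5) and (6), CPRFs in dimension $n$ satisfy

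$$Ze^{-(1-u)\beta}\le B:=C_\delta e^{nJ(u+\delta)},\tag{24}$$

where $C_\delta\ge1$ depends only on $\delta$.

*Outside a cube.* Let $Q=[-R,R]^n$. Take $\varphi$ with $v=1+2/(1-u-\delta)$. By (4),

$$\varphi(\omega,\mathbf x)e^{-(1-u)\|\mathbf x\|^2/2}\le v^{n/4}e^{-\delta\|\mathbf x\|^2/2}.$$

For large $R$, these explicit features place $H_u$ in $\mathcal P(1)$ on each of $Q^c\times\mathbb R^n$ and $Q\times Q^c$.

*Inside the cube.* Round $\mathbf x,\mathbf y\in Q$ to points $\hat{\mathbf x},\hat{\mathbf y}$ of a finite grid in $Q$. Then

$$H_u(\mathbf x,\mathbf y)=H_u(\hat{\mathbf x},\hat{\mathbf y})\,w(\mathbf x)w(\mathbf y)\,e^{\Delta},$$

where $w(\mathbf x)=e^{-(2-u)(\|\mathbf x\|^2-\|\hat{\mathbf x}\|^2)/2}$ and $\Delta=(\mathbf x-\hat{\mathbf x})^\top\mathbf y+\hat{\mathbf x}^\top(\mathbf y-\hat{\mathbf y})$.

By (24), the finite matrix $H_u(\hat{\mathbf x},\hat{\mathbf y})/B$ is an expectation of matrices $\mathbf f\mathbf g^\top$ whose factors can be scaled to have entries in $[0,1]$. These matrices form a compact set. By Carathéodory's theorem the expectation is a finite convex combination, which we store as a lookup table.

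For a fine enough grid, $w\le2$. Moreover, $\Delta$ is a sum of $2n$ small products. Sampling one of them uniformly gives $\Delta=\frac12\mathbb E[a(\mathbf x)b(\mathbf y)]$ with $|a|,|b|\le1$. For each $j\ge1$, with probability $2^{-j}/j!$ let $(\xi,\xi')$ be the componentwise product of $j$ independent copies of $(a,b)$. With the remaining probability let $\xi=\xi'=0$. Then $\mathbb E[\xi\xi']=e^\Delta-1$, and (8) represents $e^\Delta$ in $\mathcal P(4)$ in constant expected time.

Combining the three regions gives $H_u\in\mathcal P(16B+2)$ on $\mathbb R^n\times\mathbb R^n$, with constant expected sampling and evaluation time. Choose $n$ so that $18C_\delta\le e^{\epsilon n/3}$. Then

$$16B+2\le e^{n(J(u)+2\epsilon/3)}.$$

*Dimension $d$.* Round each $u_l$ up to $\mathcal U$, which only decreases $1-u_l$. Group coordinates with the same rounded value into blocks of size $n$, padding with at most $n|\mathcal U|$ zero coordinates in total. Multiply independent block features and undo the weights $e^{-(1-u)\beta}$. Since $K$ is a product over blocks, the result is unbiased. It satisfies (7), with the padding absorbed into $C'$. There are $O(d)$ blocks, and the tables depend only on $\epsilon$ and $u_{\max}$, which proves the time bound. ∎
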